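# The cost of greedy maximum matchings in random Student/Project Allocation instances

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Student/Project Allocation problem (SPA), a *greedy maximum matching* is a maximum matching that gives as many students as possible their first choice, subject to this their second choice, and so on. Its *cost* is the sum of the ranks of the assigned projects. We determine the expected cost in two settings where $n$ students have independent, uniformly random preference lists.

In the first there are $n$ projects of unit capacity and lists have length $R$, where $3\le R\le n$. The expected cost is $\frac12 n\ln R+O(n\ln\ln R)$. For complete lists the error is $O(n)$, so a rank-maximal matching has asymptotically half the expected cost of serial dictatorship.

In the second, lists are complete, projects have constant capacity $c$, and there are $\nu=\Theta(n)$ lecturers with equal, bounded numbers of projects and equal capacities. A constant fraction of the capacity is spare. If $L$ lecturers must each supervise at least one student, with $L/n$ bounded away from 1, the expected cost is $\frac{\nu}{c+1}\ln(L+1)+O(n)$.

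In both settings a minimum cost maximum matching has expected cost $O(n)$.

## 1 Introduction

A department that allocates students to projects must decide what makes one allocation better than another. Each student ranks some projects, and projects and lecturers have limited capacity. Lecturers may also have *lower quotas*, which spread the supervision load. This paper asks how much the average student loses when the department uses the greedy criterion, and how the loss depends on two things that the department controls: the length of the preference lists and the lower quotas.

### 1.1 Profile-based optimality and cost

The *profile* of a matching is the vector $(x_1,\dots,x_R)$, where $x_r$ students receive their $r$th choice. Its cost is $\sum_r rx_r$. A *rank-maximal* matching has lexicographically maximum profile [7]. A greedy maximum matching has lexicographically maximum profile among the maximum matchings. With lower quotas, the optimum is taken over the matchings that satisfy them, and is called a *constrained* greedy maximum matching.

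Kwanashie, Irving, Manlove and Sng [9] gave efficient algorithms for the last two problems, and compared greedy and minimum cost matchings experimentally. On their data the costs were close. On their random instances, the greedy cost appeared proportional to the number of students and changed little once lists had more than five entries. Those instances had spare capacity and no lower quotas. We examine what happens when either feature is removed.

### 1.2 Random instances and other allocation rules

Most earlier work concerns $n$ students with complete random lists over $n$ unit-capacity projects. The expected cost is asymptotic to $n\ln n$ for serial dictatorship [8] and for student-proposing deferred acceptance [14]. Ortega [11] recently proved the same for the Boston mechanism, whose limiting rank distribution was studied by Pritchard and Wilson [15]. The minimum cost, in contrast, is $O(n)$ in expectation [10, 12, 13].

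The Boston mechanism is the closest of these rules to the greedy criterion. It also works rank by rank, but it never revisits an assignment. A rank-maximal matching may revise early assignments in the light of later choices, and a greedy maximum matching must in addition respect a global constraint on its size.

Enriquez, Liu, Ménard and Perchet [5] study the local limit of maximum weight matchings among the maximum matchings of a sparse random graph, with atomless weights. Here ties between weights are essential, and the degree may grow with $n$. We know of no earlier result on the order of growth of the expected cost of a rank-maximal or greedy maximum matching.

### 1.3 Our contribution

Section 2 defines two random models, and Sections 3 and 4 analyse them together.

Section 5 treats the *quota model*, which has complete lists, spare capacity, $\nu$ lecturers and projects of capacity $c$. If $L$ lecturers have lower quota 1 and the others have none, then under the assumptions listed in Section 2 the expected cost is
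$$\frac{\nu}{c+1}\ln(L+1)+O(n)\qquad\text{(Theorem 5.1).}$$
Without lower quotas the average rank is therefore bounded. Placing quotas on any fixed positive fraction of the lecturers makes it logarithmic, despite the spare capacity.

Section 6 treats the *balanced model*, which has $n$ unit-capacity projects and lists of length $R$. Uniformly for $3\le R\le n$, the expected cost is
$$\tfrac12n\ln R+O(n\ln\ln R)\qquad\text{(Theorem 6.1),}$$
and the error is $O(n)$ when $R=n$.

Section 7 shows that the expected minimum cost is $O(n)$ in both models, so the logarithms are due to the greedy criterion. Section 8 lists some open problems.

The constants have an informal explanation. A student who misses her first choice can usually change places with any of the $c$ students who obtained it. So $c+1$ preference lists, rather than one, are being searched for a free place. The proofs show that larger groups of interchangeable students do not affect the leading term.

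Several ideas are borrowed. The live sets of Section 3 generalise the vertices that stay even in every phase of the algorithm of Irving et al. [7]; see also [6]. Lemma 3.3 adapts the argument of Bousquet, Hanneke, Moran and Zhivotovskiy [2] for stable compression schemes. Lemma 4.3 combines a coupon-collector bound in the manner of Wilson [16] with the vertex-deletion viewpoint used for random assignment by Aldous [1].

## 2 Preliminary definitions

There are $n$ students, $m$ projects and $\nu$ lecturers. The students' lists are independent, and each is a uniformly random sequence of $R$ distinct projects. A student–project pair is *acceptable* if the student lists the project. We write $e(X,Y)$ for the number of acceptable pairs between a set $X$ of students and a set $Y$ of projects. A *matching* assigns each student to at most one acceptable project and respects the project and lecturer capacities.

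**The balanced model.** Here $m=\nu=n$, each lecturer offers one project, all capacities are 1, and there are no lower quotas. Any $R\le n$ is allowed. We put $k=c=d=1$.

**The quota model.** Fix $\gamma\in(0,1)$ and positive integers $k,c,d$ with $c\le d\le kc$. Each lecturer offers $k$ projects of capacity $c$ and has capacity $d$. Lists are complete, so $R=m=k\nu$. There are $L$ *quota lecturers* $l$ with lower quota $d_l^-=1$, and the others have $d_l^-=0$. We assume that
$$(1+\gamma)n/d\le\nu\le n/\gamma,\qquad 0\le L\le\min\{\nu,(1-\gamma)n\}.\tag{1}$$

Implied constants depend only on $k,c,d$ and $\gamma$. We assume that $R$ exceeds a large constant, since otherwise the trivial bound $nR$ on the cost proves all our theorems.

Let $M$ be a greedy maximum matching, constrained in the quota model. If there are several, take the first in a fixed ordering of all sets of student–project pairs. Let $(x_1,\dots,x_R)$ be its profile, let $M_r$ consist of its pairs of rank at most $r$, and put $u_r=|M\setminus M_r|$. Then
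$$\operatorname{cost}(M)=\sum_{r\ge0}u_r .$$

### 2.1 The network

In the quota model, the *usage* of a matching $M'$ is $\sum_l(|M'(l)|-d_l^-)^+$, where $M'(l)$ is the set of students assigned to $l$. Call $M'$ *admissible* if its usage is at most $n-L$. The admissible matchings of size $n$ are exactly the matchings of size $n$ that meet the lower quotas.

A smaller admissible matching can always be enlarged: use an empty quota lecturer if there is one, and any free place otherwise. Hence $M$ has size $n$, and its profile is lexicographically maximum among all admissible matchings. In the balanced model every matching is called admissible.

We represent admissible matchings by integral circulations, in a variant of the network of [9]. There is a root $o$, an arc $o\to s$ of capacity 1 for each student, and an arc $s\to p$ of infinite capacity for each acceptable pair.

- In the balanced model, each project has an arc $p\to o$ of capacity 1.
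- In the quota model, each project has an arc of capacity $c$ to its lecturer. Each lecturer has an arc $l\to o$ of capacity $d^-_l$, and an arc of capacity $d-d_l^-$ to a further vertex $o'$. The arc $o'\to o$ has capacity $n-L$.

Weights lie in $\mathbb Z^{R+1}$, ordered lexicographically, with unit vectors $\mathbf e_0,\dots,\mathbf e_R$. An arc $s\to p$ of rank $i$ has weight $\omega+\mathbf e_i$, where $\omega=\mathbf e_0$ in the balanced model and $\omega=0$ in the quota model. All other arcs have weight 0. Thus $M$ has maximum weight, which we denote by $V$.

The *$r$-weight* retains only the coordinates $0,\dots,r$. A circulation or admissible matching is *$r$-optimal* if its $r$-weight is maximum. Let $\operatorname{dist}_r(x,y)$ be the largest $r$-weight of a path from $x$ to $y$ in the residual network of an $r$-optimal circulation, or $-\infty$ if there is no such path.

We use two standard facts about flows. First, this residual network has no cycle of positive $r$-weight, so
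$$\operatorname{dist}_r(x,z)\ge\operatorname{dist}_r(x,y)+\operatorname{dist}_r(y,z).$$
Second, $\operatorname{dist}_r(x,y)$ does not depend on the chosen circulation, since it is the change in optimal value when one unit must be sent from $x$ to $y$. As $M$ is $r$-optimal for every $r$, $\operatorname{dist}_{r-1}$ is a truncation of $\operatorname{dist}_r$.

Define a set of student–project pairs, not necessarily acceptable, by
$$\Gamma_r=\{(s,p):\operatorname{dist}_r(p,s)+\omega\ge0\}.$$
Then $\Gamma_r\subseteq\Gamma_{r-1}$. Let $\mathcal F_r$ be generated by the set of acceptable pairs and the first $r$ choices of every student. Both $\Gamma_r$ and $u_r$ are $\mathcal F_r$-measurable. Given $\mathcal F_r$, the remaining entries of the lists are in independent, uniformly random orders.

### 2.2 Typical instances

Put $\varepsilon=1/\ln R$, and define the following parameters.

| Model | $\eta$ | $\zeta$ | $v_0$ | $v_1$ |
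|---|---|---|---|---|
| balanced | $\lceil n(\ln R)^4/R\rceil$ | $10\eta$ | $n$ | $\lceil\zeta\ln R\rceil$ |
| quota | $0$ | $0$ | $\min\{L,\lfloor\gamma n/(kd)\rfloor\}$ | $0$ |

For a sufficiently small constant $\theta>0$, let $\mathcal T\in\mathcal F_1$ be the event that (T1) holds and, in the balanced model, (T2) and (T3) also hold.

- **(T1)** At least $3\theta m$ projects are the first choice of at least $c+1$ students.
- **(T2)** If $|X|,|Y|\ge\eta$, then $e(X,Y)$ lies between $(1-\varepsilon)|X||Y|R/n$ and $(1+\varepsilon)|X||Y|R/n$.
- **(T3)** Any $2\eta$ projects are the first choices of at most $4\eta\ln R$ students in total.

**Lemma 2.1.** *$\Pr(\mathcal T)=1-O(R^{-2})$.*

*Proof.* Since $m=\Theta(n)$, the count in (T1) has mean $\Omega(n)$. By the bounded differences inequality, (T1) fails with probability $e^{-\Omega(n)}$.

For (T2), let $j=\max\{|X|,|Y|\}$. The variable $e(X,Y)$ is a sum of independent hypergeometric variables, so the Chernoff bound gives failure probability at most $2\exp(-j(\ln R)^2/3)$. There are at most $(en/j)^{2j}\le R^{2j}$ choices of $X$ and $Y$. Summing over $j\ge\eta$ gives $O(R^{-2})$.

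For (T3), a student shares her first choice with at least $\lfloor\ln R\rfloor$ others with probability at most $1/\lfloor\ln R\rfloor!\le R^{-3}$. By Markov's inequality, fewer than $\eta$ students do so, except with probability at most $R^{-2}$. This implies (T3). ∎

We also need two elementary lemmas. Let $H(j)$ be the $j$th harmonic number, with $H(0)=0$.

**Lemma 2.2.** *Suppose a digraph on $N\ge2j$ vertices has an arc from every $j$-set of vertices to every disjoint $j$-set. Then it has a strong component with at least $N-2j+2$ vertices.*

*Proof.* List the vertices component by component, in topological order. Some arc leads from the last $j$ vertices to the first $j$. Its ends, and all vertices between them, lie in one component. ∎

**Lemma 2.3.** *If $S$ is a sum of $N$ negatively associated indicators and $\mathbb ES=pN$, then $H(N)-\mathbb EH(S)\le\ln(1/p)$.*

*Proof.* Negative association and the AM–GM inequality give $\mathbb E(1-t)^S\le(1-pt)^N$ for $0\le t\le1$. Since $H(j)=\int_0^1(1-(1-t)^j)\,dt/t$, we obtain
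$$\mathbb EH(S)\ge\int_0^p\frac{1-(1-t)^N}{t}\,dt\ge H(N)-\ln(1/p).\qquad∎$$

The lemma applies to independent indicators. It also applies to the indicators that given bins stay empty when balls are thrown independently, with possibly different distributions, because these are negatively associated [4].

## 3 Live students and projects

We first show that a pair in $\Gamma_r$ would be used if it were given rank $r$.

**Lemma 3.1.** *Let $r\ge1$ and $(s,p)\in\Gamma_r$. Then $p$ is not among the first $r$ choices of $s$. If $p$ is exchanged with the $r$th choice of $s$, then every optimal matching of the new instance contains $(s,p)$. (If $p$ was unacceptable, the old $r$th choice becomes unacceptable.) Consequently,*
$$\mathbb Ex_r\ge\frac{\mathbb E|\Gamma_r|}{m},\qquad
\mathbb E[x_r\mid\mathcal F_{r-1}]\ge\frac{\mathbb E[e(\Gamma_r)\mid\mathcal F_{r-1}]}{R-r+1},\tag{2}$$
*where $e(\Gamma_r)$ counts the acceptable pairs in $\Gamma_r$.*

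*Proof.* An arc $s\to p$ of rank at most $r$ closes a residual cycle of positive $r$-weight, so no such arc is present. Add one with rank $r$ and augment along this cycle. The result uses no other arc out of $s$, so it is feasible in the new instance, and its $r$-weight exceeds the old optimum. A matching of the new instance that avoids $(s,p)$ has $r$-weight at most the old optimum.

For the first inequality, extend the list of $s$ to a uniformly random ordering of all projects. Exchange position $r$ with a uniformly random position in $\{r,\dots,m\}$. This preserves the distribution of the instance, and $s$ receives her new $r$th choice whenever it formed a pair of $\Gamma_r$ with her. Now sum over $s$.

For the second inequality, choose the position from $\{r,\dots,R\}$. This preserves the distribution conditional on $\mathcal F_{r-1}$. ∎

In the balanced model, let $D_r$ be the digraph on $M\setminus M_r$ with an arc from $(s,p)$ to $(s',p')$ whenever $(s,p')$ is acceptable. A path in $D_r$ gives a residual path $p\to s\to\dots\to p'\to s'$ of $r$-weight at least $-\omega$. Therefore
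$$\text{if $(s,p)$ reaches $(s',p')$ in $D_r$, then }(s',p)\in\Gamma_r.\tag{3}$$

For $r\ge1$ we define a set $A_r$ of *live students* and a set $B_r$ of *live projects*.

- In the balanced model, a student or project is live if it lies in at least $\eta$ pairs of $\Gamma_r$.
- In the quota model, $A_r=\{s:\operatorname{dist}_r(o,s)\ge0\}$ and $B_r=\{p:\operatorname{dist}_r(p,o)\ge0\}$.

These sets are $\mathcal F_r$-measurable and shrink as $r$ grows. Write $a_r=|A_r|$ and $b_r=|B_r|$. A pair $(s,p)\in M$ of rank $i\ge2$ is *stray* if $s\notin A_{i-1}$ or $p\notin B_{i-1}$.

**Lemma 3.2.** *The following hold on $\mathcal T$. In the quota model, (i)–(iii) hold for every instance.*

1. *$A_r\times B_r\subseteq\Gamma_r$.*
2. *The number of stray pairs plus the number of unassigned students is at most $\zeta$.*
3. *$a_r\ge u_r-\zeta$. If $u_r\le v_0$ then $b_r\ge k(u_r-\zeta)$, and otherwise $b_r\ge\gamma n/d$.*
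4. *$b_1\le(1-2\theta)m$.*

*Proof.* **Balanced model.** Let $s\in A_r$ and $p\in B_r$. By (T2) there is an acceptable pair $(s',p')$ with $(s',p),(s,p')\in\Gamma_r$. Joining paths through the arc $s'\to p'$ gives $\operatorname{dist}_r(p,s)\ge-\omega+\omega-\omega$. This proves (i).

For (ii), suppose there are $4\eta$ pairs $(s,p)\in M$ with $p\notin B_{i-1}$, where $i\ge2$ is the rank of the pair. Take the $3\eta$ of largest rank. By (T2) and Lemma 2.2, they contain a strongly connected set $K$ of at least $\eta$ pairs. By (T2), one of the other $\eta$ pairs has an arc into $K$; call it $(s,p)$, and let its rank be $i$. This pair and $K$ lie in $D_{i-1}$, so (3) gives $p\in B_{i-1}$, a contradiction.

Using an arc out of $K$ instead shows that fewer than $4\eta$ pairs have $s\notin A_{i-1}$. Finally, the unassigned students and unassigned projects are equal in number, and no acceptable pair joins them. By (T2) there are fewer than $\eta$ of each. This proves (ii), and (iii) follows because $u_r\le n=v_0$.

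**Quota model.** Part (i) follows by joining paths at $o$. The matching $M_r$ is $r$-optimal. A student left unassigned by an $r$-optimal matching lies in $A_r$. A project to which a student can be added, keeping such a matching admissible, lies in $B_r$. Hence there are no stray pairs, and $a_r\ge u_r$.

If $M_r$ has usage $n-L$, then exactly $u_r$ quota lecturers are empty in $M_r$, so $u_r\le L$ and $b_r\ge ku_r$. Otherwise every lecturer who is not full offers a project in $B_r$, so $b_r\ge\nu-n/d\ge\gamma n/d$. Part (iii) now follows from the definition of $v_0$.

**Both models.** For each project $p$ counted in (T1), some student $s$ ranks $p$ first and does not receive it. With at most $\zeta\le\theta m$ exceptions we have $s\in A_1$. Then $p\notin B_1$, by (i) and Lemma 3.1. This proves (iv). ∎

The next lemma bounds the tail of the profile. It is needed for all ranks up to $R$, including those at which (T2) is too coarse to help.

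**Lemma 3.3.** *In both models, $\mathbb Eu_r=O(n/r)$ for $1\le r\le R$.*

*Proof.* We claim that for $1\le r\le R/2$,
$$\mathbb E|\Gamma_r|\ge\Omega(\mathbb Eu_r^2)-O(n^2/R^2).\tag{4}$$
In the quota model this follows from Lemma 3.2(i) and (iii).

In the balanced model, fix an integer $t$ with $1000n/R\le t\le n$, and put $j=\lceil t/4\rceil$. Let $\mathcal E$ be the event that $u_r=t$ and that $e(X,Y)=0$ for some set $X$ of $j$ students and some set $Y$ of $j$ projects covered by $M\setminus M_r$. We show that $\Pr(\mathcal E)\le e^{-t}$.

Colour the list positions $(s,i)$ with $i>R/2$ independently and uniformly, using $2t$ colours. For a set $J$ of $t$ colours, erase the entries with colours in $J$, leaving all other ranks unchanged. Let $M^J$ be the matching selected in this sub-instance. If $u_r=t$, then $M$ uses at most $t$ colours. Since ties are broken by a fixed ordering, $M=M^J$ for one of the at most $4^t$ sets $J$.

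Fix $J$. By Hoeffding's inequality, the probability that some $j$ students have fewer than $jR/8$ erased positions between them is at most
$$(en/j)^je^{-jR/16}\le e^{-tR/128}.$$
Suppose this does not happen, and condition on the colouring and the unerased entries. These determine $M^J$. If it has exactly $t$ pairs of rank greater than $r$, there are at most $4^t$ choices of $X$ and $Y$. For $e(X,Y)=0$, the unerased entries of $X$ must avoid $Y$. Given that they do, the erased entries also avoid $Y$ with probability at most $(1-j/n)^{jR/8}\le e^{-t^2R/(128n)}$. Therefore
$$\Pr(\mathcal E)\le4^te^{-tR/128}+16^te^{-t^2R/(128n)}\le e^{-t}.$$

If $u_r=t$ and $\mathcal E$ fails, Lemma 2.2 and (3) give $|\Gamma_r|\ge t^2/4$. Summing over $t$ proves (4).

Put $U_r=\mathbb Eu_r/n$. By (2), (4) and Jensen's inequality, there is a constant $\alpha>0$ with
$$U_{r-1}-U_r\ge\alpha U_r^2-O(R^{-2})\qquad(1\le r\le R/2).$$
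Sum this over $2^{i-1}<r\le2^i$, where $2^i\le R/2$. The numbers $f_i=2^iU_{2^i}$ then satisfy $\alpha f_i^2\le4f_{i-1}+O(1)$, so they are bounded. The lemma follows because $U_r$ is nonincreasing. ∎

## 4 Depletion of the live sets

We now reveal the lists one rank at a time. Put
$$\mu_r=\frac{m(R-r)}R,\qquad y_r=\frac{ka_r}{\mu_r},\qquad z_r=\frac{b_r}{\mu_r},\qquad w_r=\frac{ku_r}{\mu_r}.$$
Also put $h(z)=-\ln(1-z)$, with $h(z)=\infty$ for $z\ge1$, and $\Phi(j)=H(j+\zeta)$.

On $\mathcal T$, let $\tau(v)$ be the least $r\ge1$ such that $u_r\le v$ or $r\ge\theta R$. Off $\mathcal T$, put $\tau(v)=1$. These are stopping times. Write $\tau_0=\tau(v_0)$ and $\tau_1=\tau(v_1)$, so that $\tau_0\le\tau_1$.

For $1\le r<\tau_1$ we have $\mu_r=\Theta(n)$ and $\zeta\le\varepsilon u_r$. By Lemma 3.2 we also have $a_r,b_r\ge\eta$ and $z_r\le1-\theta$. We repeatedly use the fact that multiplying a quantity of size $O(\ln R)$ by $1+O(\varepsilon)$ changes it by $O(1)$.

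By (2), (T2) and Lemma 3.2(i),
$$\mathbb E[x_r\mid\mathcal F_{r-1}]\ge(1-O(\varepsilon))\,\mathbb E[\mathbf 1_{r<\tau_1}\,a_rz_r\mid\mathcal F_{r-1}].\tag{5}$$
(In the quota model all pairs are acceptable, so (T2) is not needed.) Since $\sum_rx_r\le n$, this gives the first of the following bounds. The second holds because $z_r=\Omega(1)$ for $1\le r<\tau_0$, by Lemma 3.2(iii).
$$\mathbb E\sum_{1\le r<\tau_1}y_rz_r=O(1),\qquad \mathbb E\sum_{1\le r<\tau_0}y_r=O(1).\tag{6}$$

We compare $u_r$ with two simpler processes.

For each project that is the first choice of at least $c+1$ students, the $c+1$ such students with the smallest indices form a *crowd*. A crowd is *intact* at time $r$ if no member has her $i$th choice in $B_{i-1}$ for any $2\le i\le r$. Let $\sigma_r$ count the intact crowds.

*Mark* the quota lecturers in the quota model, and all lecturers in the balanced model. Let $\pi_0$ be the number marked. A marked lecturer is *intact* at time $r\ge1$ if none of her projects is a first choice, or is the $i$th choice of a student in $A_{i-1}$ for some $2\le i\le r$. Let $\pi_r$ count the intact lecturers.

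**Lemma 4.1.** *On $\mathcal T$ we have $\sigma_r,\pi_r\le u_r+\zeta$ for $r\ge1$. Also $\mathbb E[\Phi(\pi_0)-\Phi(\pi_1)]=O(1)$, and on the event $1\le r<\tau_1$,*
$$\mathbb E[\Phi(\sigma_r)-\Phi(\sigma_{r+1})\mid\mathcal F_r]\le(1+O(\varepsilon))(c+1)h(z_r),\tag{7}$$
$$\mathbb E[\Phi(\pi_r)-\Phi(\pi_{r+1})\mid\mathcal F_r]\le(1+O(\varepsilon))\,y_r.\tag{8}$$

*Proof.* Some member of each crowd misses her first choice. If the crowd is intact, she is unassigned, lies in a stray pair, or has rank greater than $r$. Similarly, an intact lecturer is empty, or has a stray pair, or has a student of rank greater than $r$. The first of these possibilities arises only in the balanced model, where empty lecturers and unassigned students are equal in number. The first assertion now follows from Lemma 3.2(ii).

For the others we apply Lemma 2.3, adding $\zeta$ dummy items that always survive. A lecturer survives the first choices with probability $(1-1/\nu)^n=\Omega(1)$, which gives the bound for $\pi_1$.

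In the quota model, a crowd survives the next rank with probability at least $(1-z_r)^{c+1}$. A lecturer survives with probability at least $(1-k/(m-r))^{a_r}$. These give (7) and (8).

In the balanced model, the lecturer offering $p$ survives with probability at least $(1-1/(R-r))^{e(A_r,\{p\})}$. Give the dummies exponent 0. By (T2), the average exponent over the $\pi_r+\zeta$ items is at most $(1+\varepsilon)a_rR/n$. Jensen's inequality now gives (8).

For (7), write $z=z_r$, and let $z(s)$ be the conditional probability that the next choice of $s$ lies in $B_r$. The crowd $\{s,s'\}$ survives with probability at least
$$(1-z)^2-(z(s)-z)^+-(z(s')-z)^+.$$
Let $X$ consist of the members $s$ of intact crowds with $z(s)>z$. By (T2), $\sum_{s\in X}z(s)\le(1+\varepsilon)(|X|+\eta)z$. So the subtracted terms total at most $(2\varepsilon\sigma_r+2\eta)z$. The dummies contribute $\zeta\ge\zeta(1-z)^2+2\eta z$. The average survival probability is therefore at least $(1-z)^2-2\varepsilon z$, and (7) follows because $z\le1-\theta$. ∎

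Define
$$Z(v)=\sum_{1\le r<\tau(v)}h(z_r).$$
The next two lemmas give lower and upper bounds for sums of this kind.

**Lemma 4.2.** *In both models, for $v\in\{v_0,v_1\}$,*
$$(c+1)\,\mathbb EZ(v)\ge\ln\frac n{v+1}-O(1).$$

*Proof.* On $\mathcal T$ we have $\Phi(\sigma_1)\ge\ln n-O(1)$. Moreover $\sigma_{\tau(v)}+\zeta\le3v+u_{\lceil\theta R\rceil}$, so
$$\Phi(\sigma_{\tau(v)})\le\ln(v+1)+O(1)+\frac{u_{\lceil\theta R\rceil}}{v+1}.$$
The last term has expectation $O(1)$ by Lemma 3.3, since $n/R=O(v+1)$. Now sum (7) over $1\le r<\tau(v)$. As $|\ln(n/(v+1))|=O(\ln R)$, both the factor $1+O(\varepsilon)$ and the complement of $\mathcal T$ contribute $O(1)$. ∎

**Lemma 4.3.**

1. *In the quota model, $(c+1)\,\mathbb EZ(v)\le\ln\frac n{v+1}+O(1)$ for $v\in\{v_0,v_1\}$.*
2. *In the balanced model, $\mathbb E\sum_{1\le r<\tau_1}u_r\le\frac n2\ln\frac n{v_1+1}+O(n)$.*

*Proof.* A *candidate* is a set $C$ of $c+1$ students whose first choices are offered by one lecturer. The expected number of candidates is $\binom n{c+1}\nu^{-c}=O(n)$.

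**The depth of a candidate.** Let $q$ be a project that is not the first choice of any member of $C$, and let $2\le i\le R$. For $s\in C$, consider the instance in which the members of $C$ list only their first choices, except that $s$ also lists $q$ with rank $i$. Let $f(q,i)$ be the minimum, over $s\in C$, of the maximum weight in this instance. Then $f(q,i)$ is nonincreasing in $i$, and it does not depend on the later choices of the members of $C$.

For a weight vector $W$, put
$$F_i(W)=\{q:f(q,i)>W\},\qquad\psi(W)=\sum_{i=2}^Rh\!\left(\frac{|F_i(W)|}{m-i+1}\right).$$
The *depth* of $C$ is $\psi(V)$. No member has her $i$th choice in $F_i(V)$, since one of the instances above would then be a sub-instance of the real one.

Condition on all first choices and on all lists outside $C$, and fix $t>0$. As $W$ varies, the families $(F_i(W))_i$ form a finite chain. Take the smallest family $(F_i)_i$ with $\psi\ge t$, if there is one. If $C$ has depth at least $t$, then every member avoids $F_i$ at position $i$, for every $i$.

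Since $F_2\supseteq F_3\supseteq\cdots$, a given member does this with probability
$$\prod_{i=2}^R\left(1-\frac{|F_i|}{m-i+1}\right)^+\le e^{-t}.$$
The members' lists are independent, so $C$ has depth at least $t$ with probability at most $e^{-(c+1)t}$.

Let $\Psi$ be the $\lceil(v+1)/3\rceil$th largest depth of a candidate, or 0 if there are too few candidates. Markov's inequality gives $\Pr(\Psi\ge t)=O\big(\frac n{v+1}e^{-(c+1)t}\big)$. Hence
$$(c+1)\,\mathbb E\Psi\le\ln\frac n{v+1}+O(1).\tag{9}$$

**Proof of (i).** Write $\tau=\tau(v)$ and assume that $\tau\ge2$. At least $v+1$ students have rank at least $\tau$. Let $s$ be one of them, with first choice $p$ offered by $l$. There are three cases.

- (a) $p$ is full in $M_1$. Let $C$ consist of $s$ and the $c$ students assigned to $p$.
- (b) $p$ is not full in $M_1$, but $l$ is. Let $C$ consist of $s$ and any $c$ students assigned to $l$.
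- (c) Neither $p$ nor $l$ is full in $M_1$.

Suppose that (c) occurs for some $s$. Since $M_1$ is 1-optimal, its usage is $n-L$ and $l$ is not an empty quota lecturer. Hence $M$ assigns no further student to $l$. In $M_1$, at least $n-L\ge\gamma n$ students belong to lecturers who exceed their lower quotas. For $1\le i<\tau$, removing any one of these students from $M_i$ and adding $(s,p)$ gives an $i$-optimal matching. Thus $a_i\ge\gamma n$, and $Z(v)=O(\sum_{1\le r<\tau_1}y_rz_r)$.

Otherwise we have at least $v+1$ candidates. They are distinct, because each has exactly one member of rank greater than 1. Fix one such $C$, and let $2\le i<\tau$.

For each $s'\in C$ there is an $i$-optimal matching that leaves $s'$ unassigned and gives the other members their first choices. If $s'=s$, take $M_i$. If not, remove $s'$ from $M_i$ and add $(s,p)$. In particular $C\subseteq A_i$, so by Lemma 3.1 no project in $B_i$ is the first choice of a member.

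Let $q\in B_i$. In the residual network of the matching just described, take a path from $q$ to $o$ of nonnegative $i$-weight. If it meets $C$, replace the part after the first such vertex $s''$ by the arc $s''\to o$. The discarded part has $i$-weight at most 0, because $s''\in A_i$.

Now augment along $o\to s'\to q$ followed by this path, giving $(s',q)$ rank $i$. The resulting matching has weight greater than $V$, and uses no other later choice of a member of $C$. Hence $B_i\subseteq F_i(V)$.

Replacing the denominator $m-i$ in $z_i$ by $m-i+1$ changes $h(z_i)$ by $O(1/m)$. So each of our candidates has depth at least $Z(v)-O(1)$. In every case,
$$Z(v)\le\Psi+O\Big(1+\sum_{1\le r<\tau_1}y_rz_r\Big),$$
and (i) follows from (6) and (9).

**Proof of (ii).** Take $v=v_1$ and assume that $\tau_1\ge2$. For $1\le i<\tau_1$, (T2) and Lemma 2.2 give a strong component $K_i$ of $D_i$ that omits fewer than $2\eta$ pairs. The set $K=K_{\tau_1-1}$ has more than $2\eta$ pairs, so it lies in every $K_i$.

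Discard the students of $K$ whose first choice belongs to a pair in $D_1\setminus K_1$. By (T3), at least $v_1-2\eta-4\eta\ln R\ge v_1/2$ students remain. Let $s$ be one of them, with first choice $p$.

The project $p$ is assigned in $M$, as otherwise $s$ could move to it. It does not belong to a pair of $K_1$, as otherwise moving students around a cycle of $D_1$ through the arc given by $(s,p)$ would increase $x_1$. So $p$ is assigned to a student $s'$ who ranks it first, and $C=\{s,s'\}$ is a candidate. Distinct students $s$ give distinct candidates.

Let $2\le i<\tau_1$, and let $q$ be a project of $K_i$. Move students along a path of $D_i$ from the pair of $q$ to the pair of $s$. This frees $q$, leaves $s$ unassigned, and preserves $M_i$. Give $p$ to either member of $C$, and give $q$ with rank $i$ to the other. Both choices yield weight greater than $V$.

Thus $|F_i(V)|\ge u_i-2\eta\ge(1-\varepsilon)u_i$, and so
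$$\Psi\ge(1-\varepsilon)\sum_{2\le i<\tau_1}u_i/n.$$
Part (ii) follows from (9). ∎

It remains to relate $Z$ to the cost. A live project need not be free, so $b_r$ may be much larger than $ku_r$ at particular ranks. The next lemma shows that the accumulated excess is small. Write $\sum'$ for a sum over $\tau_0\le r<\tau_1$.

**Lemma 4.4.** *In both models,*
$$\mathbb E{\sum}'u_r=\nu\,\mathbb E[Z(v_1)-Z(v_0)]+O(n).$$

*Proof.* Put $g_r=\Phi(u_{r-1})-\Phi(u_r)$ and $G=\sum_{\tau_0<r\le\tau_1}g_r$. Then $0\le G\le\Phi(n)-\Phi(0)=O(\ln R)$, and
$$g_r\ge(1-\varepsilon)x_r/u_{r-1}\qquad(2\le r\le\tau_1).\tag{10}$$

**Comparison with intact lecturers and crowds.** By Lemma 4.1, the quantity $\delta_r=\Phi(u_r)-\Phi(\pi_r)+1$ is nonnegative on $\mathcal T$. If $\tau_0<\tau_1$, then $u_{\tau_0}\le v_0\le\pi_0$, so $\delta_{\tau_0}\le1+\Phi(\pi_0)-\Phi(\pi_{\tau_0})$. This upper bound has expectation $O(1)$, by Lemma 4.1 and (6).

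Let $(\phi_r)$ be an adapted, nonincreasing sequence in $[0,1]$. When $\tau_0<\tau_1$, summation by parts gives
$$\sum_{\tau_0<r\le\tau_1}\phi_{r-1}(\delta_{r-1}-\delta_r)\le\delta_{\tau_0}.$$
Together with (8), this yields
$$\mathbb E\sum_{\tau_0<r\le\tau_1}\phi_{r-1}g_r\le O(1)+(1+O(\varepsilon))\,\mathbb E{\sum}'\phi_ry_r.\tag{11}$$

The same argument applies with $\sigma_r$ in place of $\pi_r$, starting at time 1. There the initial gap is $O(1)$ by (T1). Using (7) and $h(z_r)=O(z_r)$, we obtain
$$\mathbb E\sum_{1<r\le\tau_1}\phi_{r-1}g_r=O\Big(1+\mathbb E\sum_{1\le r<\tau_1}\phi_rz_r\Big).\tag{12}$$

Taking $\phi_r=1$ in (11) gives
$$\mathbb EG\le\mathbb E{\sum}'y_r+O(1).\tag{13}$$
Taking $\phi_r=b_r/m$ in (11) and $\phi_r=a_r/n$ in (12), and applying (6), gives
$$\mathbb E\sum_{\tau_0<r<\tau_1}(y_r+z_r)g_r=O(1).\tag{14}$$

**Bounding the excess.** The event $\{\tau_0<r\le\tau_1\}$ and the value $u_{r-1}$ are $\mathcal F_{r-1}$-measurable. So (5) and (10) imply
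$$\mathbb E\sum_{\tau_0<r<\tau_1}\frac{a_rz_r}{u_{r-1}}\le\mathbb EG+O(1).\tag{15}$$

Put $\bar w_r=k(u_r-\zeta)/\mu_r$. For $\tau_0\le r<\tau_1$, Lemma 3.2(iii) gives $y_r,z_r\ge\bar w_r\ge0$. Hence $y_rz_r\ge\bar w_r(y_r+z_r-\bar w_r)$. For $\tau_0<r<\tau_1$ it follows that
$$\frac{a_rz_r}{u_{r-1}}\ge\frac{u_r-\zeta}{u_{r-1}}(y_r+z_r-\bar w_r)\ge(1-\varepsilon-2g_r)(y_r+z_r-\bar w_r).$$
Substitute this into (15) and use (14). The omitted term $r=\tau_0$ is $O(1)$, so
$$\mathbb E{\sum}'(y_r+z_r-\bar w_r)\le\mathbb EG+O(1).$$
Comparison with (13) now gives
$$0\le\mathbb E{\sum}'(z_r-\bar w_r)=O(1).\tag{16}$$

**Conclusion.** We have $0\le h(z_r)-z_r=O(z_r^2)$ and $z_r^2\le(z_r-\bar w_r)+y_rz_r$. By (6) and (16),
$$\mathbb E{\sum}'h(z_r)=\mathbb E{\sum}'\bar w_r+O(1).$$
Lemma 3.3 gives $\mathbb E\sum'w_r=O(\ln R)$ and $\mathbb E\sum'w_r\,r/R=O(1)$. The lemma follows because $0\le w_r-\bar w_r\le\varepsilon w_r$ and $u_r=\nu(1-r/R)w_r$. ∎

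## 5 Lecturer lower quotas

The preceding lemmas determine the cost in the quota model.

**Theorem 5.1.** *In the quota model, under assumption (1), a constrained greedy maximum matching has expected cost*
$$\frac{\nu}{c+1}\ln(L+1)+O(n).$$

*Proof.* By Lemmas 4.2 and 4.3(i),
$$\mathbb E[Z(v_1)-Z(v_0)]=\frac{\ln(v_0+1)}{c+1}+O(1).$$
Since $v_0+1=\Theta(L+1)$, Lemma 4.4 shows that $\mathbb E\sum'u_r$ has the stated value.

The terms with $r<\tau_0$ total at most $n+\sum_{1\le r<\tau_0}a_r$, which has expectation $O(n)$ by (6). On $\mathcal T$, the terms with $r\ge\tau_1$ total at most $\sum_{r\ge\theta R}u_r$, which has expectation $O(n)$ by Lemma 3.3. The complement of $\mathcal T$ contributes at most $nR\cdot O(R^{-2})$. ∎

For example, suppose that projects are individual ($c=1$), that (1) holds with $L=\nu$, and so every lecturer must supervise someone. The expected average rank is then $\frac{\nu}{2n}\ln n+O(1)$. It is $O(1)$ if the lower quotas are dropped. The leading term does not depend on the lecturer capacity $d$.

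## 6 Preference list length

In the balanced model the logarithm is governed by the length of the lists.

**Theorem 6.1.** *In the balanced model, uniformly for $3\le R\le n$, a greedy maximum matching has expected cost*
$$\tfrac12n\ln R+O(n\ln\ln R).$$
*When $R=n$, it is a rank-maximal matching and has expected cost $\frac12n\ln n+O(n)$.*

*Proof.* Here $\tau_0=1$ and $Z(v_0)=0$. Lemmas 4.2 and 4.4 give the lower bound, and Lemma 4.3(ii) the upper bound, in
$$\mathbb E\sum_{1\le r<\tau_1}u_r=\frac n2\ln\frac n{v_1+1}+O(n)=\frac n2\ln R+O(n\ln\ln R).$$
On $\mathcal T$, the remaining terms total at most
$$n+\sum_{r=1}^R\min\{u_r,v_1\}+\sum_{r\ge\theta R}u_r.$$
By Lemma 3.3, this has expectation $O(n+n\ln(v_1R/n))=O(n\ln\ln R)$. The complement of $\mathcal T$ contributes $O(n)$.

When $R=n$, every maximal matching is perfect, so $M$ is rank-maximal. We may regard the instance as a quota instance with $k=c=d=1$ and $\nu=L=n$, and we put $v_0=n$. Although (1) fails, it was used only to ensure that $\nu=\Theta(n)$ and in the following three places.

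- In Section 2.1, to enlarge admissible matchings. Here a matching of size less than $n$ always leaves a quota lecturer empty.
- In Lemma 3.2(iii). Here the usage is always $0=n-L$, so $b_r\ge u_r$.
- In case (c) of Lemma 4.3. Here that case cannot occur, because a lecturer who is not full is an empty quota lecturer.

The proof of Theorem 5.1 therefore applies, and gives $\frac12n\ln n+O(n)$. ∎

## 7 Minimum cost maximum matchings

For complete lists in the balanced model, the next result is known with explicit constants [10, 12, 13]. We give a proof that also covers short lists and lower quotas.

**Theorem 7.1.** *In both models, a minimum cost maximum matching (constrained, in the quota model) has expected cost $O(n)$.*

*Proof.* Fix $n$ seats, independently of the preferences. In the balanced model take one seat at each project. In the quota model take the places filled by some admissible matching of size $n$. The set $Q$ of projects with a seat has size at least $n/c$.

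Give unacceptable pairs cost $nR+1$, and let $M^*$ be a minimum cost assignment of all students to these seats. Its acceptable pairs form a maximum matching that meets any lower quotas. Let $t_r$ count the pairs of $M^*$ with cost greater than $r$. It suffices to show that $\sum_{r<R}\mathbb Et_r=O(n)$.

Let $r<R$ exceed a large constant. Put $i=\lceil nr^{-3/2}\rceil$ and $j=\lceil nr^{-3/4}\rceil$, and call an acceptable pair *short* if its rank is at most $r/3$. We claim that the following hold with probability $1-e^{-\Omega(\sqrt n)}$.

- Every $i$ students form short pairs with more than $j$ projects of $Q$.
- Every $i$ projects form short pairs with more than $cj$ students.
- Every $j$ students and $j$ projects are joined by a short pair.

A failure is witnessed by two sets of size at most $cj$, which can be chosen in $e^{O(j\ln r)}$ ways. These determine a set $X$ of students and a set $Y$ of projects with $|X||Y|=\Omega(n^2r^{-3/2})$ and no short pair between them. For given $X$ and $Y$, this has probability at most $\exp(-\lfloor r/3\rfloor|X||Y|/m)=e^{-\Omega(n/\sqrt r)}$. Since $r=O(n)$, the union bound proves the claim.

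Form a digraph on $M^*$, with loops allowed, that has an arc from $(s,p)$ to $(s',p')$ whenever $(s,p')$ is short. By the three properties, every set of $ci$ pairs is joined to every other such set by a walk of three arcs.

Suppose that $t_r\ge2ci$. Apply Lemma 2.2 to the pairs of cost greater than $r$, with these walks as arcs. We obtain a closed walk made of three-arc segments, each starting at a pair of cost greater than $r$. The three short pairs of a segment have total rank at most $r$. So the total change in cost along the walk, when each student moves to the next seat, is negative. Some cycle in the walk then improves $M^*$, a contradiction.

Thus $\mathbb Et_r=O(nr^{-3/2}+1)$, and summing over $r<R$ completes the proof. ∎

## 8 Conclusion

We have found the leading term of the expected cost of a greedy maximum matching in two models with uniformly random preferences. With complete lists, spare capacity and no lower quotas, it is within a constant factor of the expected minimum cost. The ratio grows logarithmically with the list length in the balanced model, and with the number of lower quotas in the quota model. Some questions remain open.

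1. Can the error in Theorem 6.1 be reduced to $O(n)$ for every $R$? The factor $\ln\ln R$ arises because the live sets are controlled only while $u_r>v_1$.
2. What is the leading constant when lower quotas exceed 1, or when projects differ in popularity as in the experiments of [9]? With larger quotas the inequality $b_r\ge ku_r$ can fail.
3. A hybrid rule suggested in [9] first minimises the numbers of students with ranks above a threshold $t$, starting from the worst rank, and is greedy on the remaining ranks. In the balanced model with complete lists, is its expected cost asymptotic to $\frac12n\ln t$ as $t\to\infty$?
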